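# How Many Zeros Disentangle Trend, Kernel and Sparse Spikes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spikes, kernel, trend: three unknowns for one record. The PENDANTSS method of Zheng, Chouzenoux and Duval estimates them jointly by promoting sparsity. We ask how much sparsity makes this decomposition unique. For polynomial trends with $d$ coefficients, and peaks contained in the record, we give the exact answer. Almost every signal–kernel pair with a given spike support is identifiable if and only if the spike signal has at least $d+1$ zeros, one of them between two spikes. This holds for every record and kernel length, and extends to all Haar trend spaces on long records. The polynomial case rests on an invariance under exponential tilting, which also applies to Gaussian peaks and to images. At the same threshold, global minimizers of the PENDANTSS criterion with a small exponent $p$ are stable under noise.

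## I. Introduction and background

Quantitative peak analysis presumes that a record can be split into peaks and baseline in only one way. We examine this presumption for the model of [1]:

$$
y=\bar\pi*\bar s+\bar t+n\in\mathbb R^N. \tag{1}
$$

The **first component** is the *peak signal*, in which $k$ *spikes* $\bar s$ are blurred by an unknown *kernel* $\bar\pi$ of length $L$. The **second component** $\bar t$ is the *trend*, which a high-pass filter is meant to cancel. The **third component** $n$ is *noise*. Even without noise, $y$ has infinitely many decompositions. How many entries of $\bar s$ must vanish for the true one to be the unique sparsest?

On the one hand, detrending methods rely on polynomial fitting, as in backcor [2], or on filtering, as in [3] and BEADS [4]. PENDANTSS [1] couples filtering with blind deconvolution through the SOOT/SPOQ norm ratios [5], [6]. Its analysis gives convergence to a critical point, and does not address uniqueness of the decomposition.

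On the other hand, uniqueness in blind deconvolution has been studied without a trend. Near-optimal and optimal sample counts are known for *generic* dictionaries [7], [8]. For spikes in the canonical basis, [9] constructs unidentifiable families, while recovery guarantees such as [10], [11] assume random supports. More generally, a point of a $D$-dimensional algebraic model is determined by $D+1$ generic linear measurements [12]. This remains true when they are drawn from an irreducible family not contained in a hyperplane [13]. These results do not cover (1), where both the dictionary and the filter are prescribed.

After formulating the problem (Section II), we give (i) the exact identifiability threshold, (ii) a general principle for separating trends from nonlinear peak models, and (iii) an error bound for the PENDANTSS criterion (Section III). Examples follow in Section IV.

## II. Proposed problem formulation

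### A. Peak/trend model and identifiability

We identify a vector $v$ with the polynomial $v(X)=\sum_{i\ge0}v_iX^i$, so that convolution is a product. We write $[i:j]=\{i,\dots,j\}$, and $V_J$ for the space of vectors supported in $J$. The number of nonzero entries of $v$ is $\ell_0(v)$.

Let $L\ge2$. Kernels belong to $\mathcal K=\{\pi\in\mathbb R^L:\pi(1)=1\}$. All peaks, true or competing, are assumed to fit in the record. Spike signals thus lie in $\mathbb R^M$, with $M=N-L+1$. In [1], this amounts to constraining $L-1$ border samples to vanish. These are not counted among the zeros below.

Let $H$ be the high-pass filter, and let $T=\ker H$ have dimension $d$, with $1\le d<N$. We call $T$ a *Haar space* if its nonzero elements have fewer than $d$ zero entries, that is,

$$
|J|\le N-d\quad\Longrightarrow\quad V_J\cap T=\{0\}. \tag{2}
$$

The main example is the space $\mathcal P_d$ of sequences $(P(i))_{0\le i<N}$, with $P$ a polynomial of degree less than $d$. It is the trend model of [2]. It is also the null space of a $d$-th order finite difference followed by an invertible matrix, which is the form of the filters in [3]. The null space of an ideal high-pass filter is Haar as well.

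**Definition.** A pair $(s,\pi)\in\mathbb R^M\times\mathcal K$ is *identifiable* if, for every $(s',\pi')\in\mathbb R^M\times\mathcal K$,

$$
\pi's'-\pi s\in T\ \text{ and }\ \ell_0(s')\le\ell_0(s)\quad\Longrightarrow\quad(s',\pi')=(s,\pi). \tag{3}
$$

For every $t\in T$, the record $\pi s+t$ then has $(s,\pi,t)$ as its unique sparsest decomposition. Competitors may have any support and any signs.

### B. SPOQ penalized criterion

Let $C_1=[0,s_{\max}]^M$ and let $C_2\subset\mathcal K$ be the unit simplex. The criterion of [1] reads

$$
\underset{(s,\pi)\in C_1\times C_2}{\text{minimize}}\ \ \tfrac12\|H(y-\pi s)\|^2+\lambda\Psi(s), \tag{4}
$$

where, for $p\in\,]0,2[$, $q\in[2,+\infty[$ and $\alpha,\beta,\eta>0$,

$$
\Psi(s)=\frac1p\log\Big(\beta^p+\sum_i\big((s_i^2+\alpha^2)^{p/2}-\alpha^p\big)\Big)-\frac1q\log\Big(\eta^q+\sum_i|s_i|^q\Big).
$$

## III. Proposed analysis

### A. Problem structure

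Fix a support $S\subset[0:M-1]$ with $k=|S|\ge2$, and let $z=M-k$ be the number of zeros. A *run* of $S$ is a maximal interval contained in $S$.

The pairs $u=(s,\pi)$ form the affine space $\mathcal U_S=V_S\times\mathcal K$, of dimension

$$
D=k+L-1=N-z.
$$

"Almost every" (a.e.) refers to Lebesgue measure on this space. A pair is *positive* if all its spikes and kernel taps are positive. Such pairs form an open subset of $\mathcal U_S$.

The differential of $F_S(s,\pi)=\pi s$ has range

$$
E(u)=\pi V_S+s\,\mathbb R^L. \tag{5}
$$

The *exponential tilt* $v_i\mapsto e^{\theta i}v_i$ preserves supports and respects convolution. Its generator $\Theta=\operatorname{Diag}(0,1,\dots,N-1)$ therefore satisfies

$$
\Theta(\pi s)=\pi\,\Theta s+s\,\Theta\pi\in E(u). \tag{6}
$$

By contrast, $\Theta$ raises the degree of a polynomial trend by one. This difference is what separates the two components.

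### B. Identifiability result

The three theorems below are proved in the supplementary material.

**Theorem 1.** *Let $T$ be a Haar space of dimension $d$. Assume at least one of the following:*

- *(a) $T=\mathcal P_d$;*
- *(b) $z\ge d+L$;*
- *(c) $N\ge(d+L+1)L$.*

*Then a.e. pair in $\mathcal U_S$ is identifiable if and only if*

$$
z\ge d+1\quad\text{and}\quad S\text{ is not an interval}. \tag{7}
$$

*If (7) fails, a nonempty open set of positive pairs is unidentifiable, whether or not (a), (b) or (c) holds.*

No spike separation, support randomness or kernel incoherence is required. The inequality in (7) also reads $N-d\ge D+1$. The $N-d$ measurements left by the prescribed filter thus attain the count known for generic measurements [12], [13]. Under (7), unidentifiable families such as those of [9] have measure zero.

The competitors built for the converse may be signed. Requiring nonnegative competitors can save at most one zero. Indeed, if $z<d$, then $D>\operatorname{rank}H$, and the constant rank theorem gives a continuum of positive competitors to a.e. positive pair.

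### C. Trend separation by exponential tilting

Case (a) comes from a principle that does not involve convolution. Let $\Theta$ be any real diagonal matrix with distinct diagonal entries. A *model* is a real-analytic map $F$ from a connected open subset of $\mathbb R^D$ to $\mathbb R^N$. It is *tilt-invariant* if $\Theta F(u)\in\operatorname{Im}\mathrm dF(u)$ for every $u$.

**Theorem 2.** *Let $F$ and $F'$ be tilt-invariant models with the same number $D$ of parameters. Let $T\subset\mathbb R^N$ be any subspace containing no canonical basis vector. Suppose that, at some point $u_0$, the differential $\mathrm dF(u_0)$ is injective and*

$$
\operatorname{Im}\mathrm dF(u_0)\cap(T+\Theta T)=\{0\}. \tag{8}
$$

*Then, for a.e. $u$ and every $u'$,*

$$
F'(u')-F(u)\in T\quad\Longrightarrow\quad F'(u')=F(u).
$$

A rank test at a single point therefore rules out all competing trends, including distant ones. For polynomials, $T+\Theta T=\mathcal P_{d+1}$, which explains the extra zero in (7).

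Comparing tangent spaces at two decompositions is a classical device in identifiability, see [14]. To our knowledge, combining it with tilting is new.

### D. Stability result

**Theorem 3.** *Assume the hypotheses of Theorem 1 and condition (7). Fix $q\ge2$ and $\alpha_0,\beta_0,\eta_0>0$. For a.e. $(\bar s,\bar\pi)\in\mathcal U_S\cap(C_1\times C_2)$, there is $p_0>0$ with the following property. For each $p\in\,]0,p_0]$, there are $C,\lambda_0>0$ such that, whenever*

$$
\|H(\bar t+n)\|\le\lambda\le\lambda_0,\qquad(\alpha,\beta,\eta)=\tau(\alpha_0,\beta_0,\eta_0),\qquad0<\tau\le\lambda^{1/p},
$$

*every global minimizer $(\hat s,\hat\pi)$ of (4) satisfies*

$$
\|\hat s-\bar s\|+\|\hat\pi-\bar\pi\|\le C\lambda.
$$

The trend need not lie exactly in $T$, since its leakage through $H$ counts as noise. The proof combines Theorem 1 with two ideas from linear inverse problems: the equivalence of $\ell_0$ and $\ell_p$ minimization for small $p$ [15], and linear error rates for sublinear penalties [16].

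## IV. Examples

### A. Coupled versus sequential processing

Take the sizes $N=200$ and $L=21$ of [1], with an affine trend ($d=2$). Theorem 1 allows up to $177$ spikes among the $180$ positions.

For a positive pair with three interior zeros, the peak signal is positive at all $200$ samples. Any small trend can then be added to it without changing its sign or its support. A preliminary detrending step based only on these two properties cannot determine the trend, whereas the coupled model does so almost surely.

### B. Gaussian peaks with individual widths

Let $F=\sum_{j=1}^ka_jg_j$, with $g_j(i)=\exp(-(i-c_j)^2/(2\sigma_j^2))$. Amplitudes, off-grid centers and widths are all unknown. *If $N\ge3k+d+1$, a trend in $\mathcal P_d$ is uniquely determined for a.e. choice of these $3k$ parameters.*

Indeed, $\Theta F=\sum_j(\sigma_j^2\,\partial_{c_j}F+a_jc_j\,\partial_{a_j}F)$, so $F$ is tilt-invariant. For nonzero amplitudes, $\operatorname{Im}\mathrm dF$ is spanned by the products of the $g_j$ with polynomials of degree at most two. Take $c_j=3j-2$, and use the Lagrange polynomials of the nodes $c_j-1,c_j,c_j+1$. As the widths tend to zero, the normalized products tend to $3k$ distinct canonical vectors. By (2) for $\mathcal P_{d+1}$, Theorem 2 applies with $F'=F$.

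### C. Images

Let $s$ be an $M\times M$ image and $\pi$ an $L\times L$ kernel with unit sum. Let $T$ consist of the polynomials of total degree less than $d$, where $d\le\min(M,L)-2$. *For a.e. pair, the trend is uniquely determined, with no sparsity at all.*

Take $\Theta=\operatorname{Diag}(i_1+\sqrt2\,i_2)$, for which (6) still holds. Choose $\pi$ and $s$ as impulses at $(0,0)$ and $(M-1,M-1)$. The differential is then injective, and its range is the coordinate space on $[0:M-1]^2\cup[M-1:M+L-2]^2$.

The complement of this set consists of two disjoint rectangular grids with sides $M-1$ and $L-1$. No nonzero polynomial of degree at most $d$ vanishes on either. This gives (8) and excludes impulses from $T$, so Theorem 2 applies.

### D. Exceptional kernels

"Almost every" cannot be replaced by "every" in Theorem 1. Let $L$ divide $N$, let $\pi$ be constant, and let $S=\{0,L,\dots,N-L\}$. Raising all spikes by the same amount adds a constant to $\pi s$, which is a polynomial trend.

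## V. Conclusion and perspectives

A polynomial trend with $d$ coefficients, an unknown kernel and a spike signal are generically disentangled by exactly $d+1$ zeros, provided one of them separates two spikes. The same count holds for all Haar trends on long records, and suffices for stable recovery by the PENDANTSS criterion.

These statements hold for almost every kernel, and do not certify a prescribed one. Theorem 3 concerns global minimizers, which the algorithm of [1] is not guaranteed to reach. Its constants depend on the signal, and it does not cover the values $p=0.75$ and $p=1$ used in [1]. Quantifying these constants is left open, as is the range $d<z<d+L$ for general Haar spaces on short records.

---

# Supplementary Material

We repeatedly use the fact that a nonzero real-analytic function on a connected open set vanishes only on a null set. In particular, a matrix with analytic entries has its maximal rank almost everywhere.

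## S-I. Proof of Theorem 2

We first show that, outside a null set, every ambiguity persists under perturbation.

**Lemma 1.** *Let $F,F'$ be models with $D$ parameters, and let $T$ be a subspace. Suppose that, at some $u_0$, $\mathrm dF(u_0)$ is injective and its range meets $T$ trivially. Then, for a.e. $u$ and every $u'$ with $F'(u')-F(u)\in T$, there are an open ball $\mathcal B\ni u$ and an analytic map $\psi$ on $\mathcal B$ such that:*

- *$\psi(u)=u'$, and $t=F'\circ\psi-F$ takes its values in $T$;*
- *with $T_0=\operatorname{span}t(\mathcal B)\subset T$,*

$$
(\forall v\in\mathcal B)\qquad\operatorname{Im}\mathrm dF'(\psi(v))\subset\operatorname{Im}\mathrm dF(v)+T_0. \tag{A1}
$$

*Proof.* Choose a linear map $\Lambda:\mathbb R^N\to\mathbb R^D$ that vanishes on $T$ and is injective on $\operatorname{Im}\mathrm dF(u_0)$. The critical points of $\Lambda F$ form a null set. By Sard's theorem, so do the critical values of $\Lambda F'$. Since $\Lambda F$ is a local diffeomorphism at its regular points, the preimage of these values under $\Lambda F$ is null too. Discard the critical points and this preimage.

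Every remaining pair $(u,u')$ with $F'(u')-F(u)\in T$ consists of regular points satisfying $\Lambda F(u)=\Lambda F'(u')$. By the inverse function theorem, the pairs of regular points with equal images are covered by countably many graphs of analytic maps $\psi$. Each is defined on a ball $\mathcal B$ and has an invertible differential.

For each graph, the set $\{v\in\mathcal B:F'(\psi(v))-F(v)\in T\}$ is either null or all of $\mathcal B$. Discarding the null ones gives the first assertion.

Finally, $\mathrm dF'\,\mathrm d\psi=\mathrm dF+\mathrm dt$, where $\mathrm d\psi$ is invertible and $\operatorname{Im}\mathrm dt\subset T_0$. This gives (A1). ∎

*Proof of Theorem 2.* Take $u,u',\psi,t,T_0$ as in Lemma 1. Tilt invariance and (A1) give

$$
(\forall v\in\mathcal B)\qquad\Theta t(v)=\Theta F'(\psi(v))-\Theta F(v)\in\operatorname{Im}\mathrm dF(v)+T_0.
$$

Write $\Theta t(v)=w+t_0$ accordingly. Then $w\in\operatorname{Im}\mathrm dF(v)\cap(T+\Theta T)$. By (8) and the injectivity of $\mathrm dF(u_0)$, this intersection is trivial for a.e. $v$.

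Hence $\Theta t(v)\in T_0$ for a.e. $v$, and for all $v\in\mathcal B$ by continuity. Thus $\Theta T_0\subset T_0$. An invariant subspace of a diagonal matrix with distinct entries is spanned by canonical vectors. Since $T$ contains none, $T_0=\{0\}$, and $F'(u')=F(u)$. ∎

## S-II. Proof of Theorem 1

Throughout this section, $T$ is Haar of dimension $d$. Let $b=\max S$. At the pair $u_*=(X^b,1)$, formula (5) gives

$$
E(u_*)=V_{J_*},\qquad J_*=S\cup[b+1:b+L-1],\qquad|J_*|=D. \tag{A2}
$$

We begin with two transversality properties.

**Lemma 2.**

*(i) If $z\ge d$, then $\dim E(u)=D$ and $E(u)\cap T=\{0\}$ for a.e. $u$.*

*(ii) If $z\ge d+L$, then $(E(u)+V_I)\cap T=\{0\}$ for a.e. $u$ and every set $I$ of $L$ samples.*

*Proof.* (i) By (A2) and (2), $E(u)+T$ has the largest possible dimension $D+d$ at $u_*$, hence almost everywhere.

(ii) Fix $I$ and set $G(u)=E(u)+V_I$. Its maximal dimension $r$ satisfies $r\le D+L\le N-d$. It is attained almost everywhere, hence at some positive pair $u_0=(s,\pi)$. For $\varepsilon>0$, let

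$$
u_\varepsilon=\big(s(\varepsilon X),\ \pi(\varepsilon X)/\pi(\varepsilon)\big)\in\mathcal U_S.
$$

Then $G(u_\varepsilon)=\{g(\varepsilon X):g\in G(u_0)\}$. By Gaussian elimination, $G(u_0)$ has a basis $(g_j)_{j\in J}$ in which $g_j$ has lowest-order term $X^j$, with $|J|=r$.

As $\varepsilon\to0$, we have $\varepsilon^{-j}g_j(\varepsilon X)\to X^j$. By (2), $\dim(G(u_\varepsilon)+T)=r+d$ for small $\varepsilon$. The same dimension is then attained for a.e. $u$, and the sum is direct there. ∎

We next treat the case where no trend is exchanged. The factorization used below is the usual description of convolutional ambiguities, compare [9].

**Lemma 3.** *Suppose that $S$ is not an interval. For a.e. $(s,\pi)\in\mathcal U_S$, the conditions $\pi's'=\pi s$, $\pi'\in\mathcal K$ and $\ell_0(s')\le k$ imply $(s',\pi')=(s,\pi)$.*

*Proof.* We may assume $\operatorname{supp}s=S$ and $\deg\pi=L-1$. Write $\pi=gA$ and $\pi'=gB$, with $A,B$ coprime and $g(1)=A(1)=B(1)=1$. Then $r=\deg A\ge\deg B$. If $r=0$, the two pairs coincide. Otherwise, $As=Bs'$ gives

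$$
s=Bw,\qquad s'=Aw
$$

for some nonzero polynomial $w$. Let $W=\operatorname{supp}w$.

For fixed $s$, there are finitely many possible $w$ up to scale. For each of them and each $i\in W+[0:r]$, the coefficient $(Aw)_i$ is a nonzero linear form in $A$. The kernels $gA$ for which it vanishes depend on at most $(L-1-r)+(r-1)=L-2$ parameters, so they form a null subset of $\mathcal K$.

The corresponding set of pairs is semi-algebraic, and it is null by Fubini's theorem. Outside it,

$$
\operatorname{supp}s'=W+[0:r]\supset S.
$$

Since $\ell_0(s')\le k$, we obtain $S=W+[0:r]$. Every run of $S$ then has more than $r$ points, and its last $r$ points are not in $W$. There are at least two runs, so $k\ge|W|+2r$.

However, $s=Bw$ with $B(1)=1$, $\deg B\le r$ and $w\in V_W$. Such signals depend on $|W|+r<k$ parameters. As there are finitely many $(W,r)$, they form a null subset of $V_S$. ∎

The last lemma recovers the kernel from a single run.

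**Lemma 4.** *Assume (7). For a.e. $u=(s,\pi)$, the following holds. If $\pi'\in\mathcal K$ and $\pi'V_I\subset E(u)+T$ for a set $I$ of $L-1$ points in one run of $S$, then $\pi'=\pi$.*

*Proof.* Fix the run $R=[e:f]$ and the set $I\subset R$. Time reversal preserves the hypotheses, and $S$ has at least two runs. We may therefore assume $f<b$, so that $f+1\notin J_*$.

Complexify all spaces, and write

$$
\pi/\pi_0=\prod_{l=1}^{L-1}(1-\omega_lX),\qquad g_j=\prod_{l\ne j}(1-\omega_lX).
$$

The space $E+T$ always has dimension at most $D+d$. At $\omega=0$ and $s=X^b$, adjoining $X^{f+1}g_j=X^{f+1}$ gives dimension $D+d+1$, by (A2), (2) and $D+1\le N-d$. Hence, outside the zero set of a nonzero polynomial in $(\omega,s)$,

$$
(\forall j)\qquad X^{f+1}g_j\notin E+T. \tag{A3}
$$

Enlarging this zero set, we may also require that the $\omega_l$ be nonzero and distinct, and that the square matrix $(\omega_l^{-i})_{l,\,i\in I}$ be invertible. Take the product of the defining polynomial over all permutations of the $\omega_l$. The result is a nonzero polynomial in $s$ and the coefficients of $\pi/\pi_0$. All these properties therefore hold for a.e. real pair.

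Suppose $\pi'\ne\pi$. Then $\pi$ does not divide $\pi'$, so $\pi'(1/\omega_j)\ne0$ for some $j$. The polynomial $X^{f+1}g_j$ vanishes at all the other roots of $\pi$. By invertibility of the above matrix, there is $v\in V_I$ such that $v\pi'$ and $X^{f+1}g_j$ agree at every root of $\pi$.

Their difference is divisible by $\pi$ and supported in $[e:f+L-1]$. Since $\pi_0\pi_{L-1}\ne0$, it belongs to $\pi V_R\subset E$. As $v\pi'\in E+T$, this contradicts (A3). ∎

### Sufficiency of (7)

A competitor $(s',\pi')$ in (3) belongs to some $\mathcal U_{S'}$ with $|S'|=k$. There are finitely many such $S'$, so we may fix one. By Lemma 2(i) and Lemma 1, for a.e. $u=(s,\pi)$, every competitor in $\mathcal U_{S'}$ satisfies

$$
\pi'V_{S'}\subset E(u)+T. \tag{A4}
$$

*Case (a).* By (6), $F_S$ and $F_{S'}$ are tilt-invariant. The space $T+\Theta T=\mathcal P_{d+1}$ is Haar, and $|J_*|\le N-d-1$. By (A2), $\mathrm dF_S(u_*)$ is injective and (8) holds at $u_*$. Moreover, $T$ contains no canonical vector, by (2). Theorem 2 yields $\pi's'=\pi s$, and Lemma 3 concludes.

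*Case (b).* For $i\in S'$, the vector $X^i\pi'$ lies in $V_{[i:i+L-1]}$, and also in $E(u)+T$ by (A4). Lemma 2(ii) forces its component in $T$ to vanish. Hence $\pi's'\in E(u)$, and

$$
\pi's'-\pi s\in E(u)\cap T=\{0\}.
$$

Lemma 3 concludes again.

*Case (c).* By case (b), we may assume $z+1\le d+L$. Then $M\ge(d+L)L+1>(z+1)L$, so

$$
|S\cap S'|\ge M-2z>(z+1)(L-2).
$$

Since $S$ has at most $z+1$ runs, one of them contains $L-1$ points of $S'$. Lemma 4 and (A4) give $\pi'=\pi$, whence $\pi(s'-s)\in T$.

For a.e. $\pi$, we have $\pi V_J\cap T=\{0\}$ for all $J\subset[0:M-1]$ with $|J|\le k+1$. Indeed, this rank condition holds at $\pi=1$, by (2). If $S'=S$, it gives $s'=s$.

If $S'\ne S$, pick $i\in S\setminus S'$ and take $J=S'\cup\{i\}$. Then $\pi X^i\notin\pi V_{S'}+T$. The signals $s$ with $\pi s\in\pi V_{S'}+T$ thus form a proper subspace of $V_S$. By Fubini's theorem, a.e. pair has no competitor in $\mathcal U_{S'}$.

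### Necessity of (7)

Suppose first that $S=[a:a+k-1]$ is an interval. Consider the positive pairs for which all roots of $X^{-a}\pi s$ are negative and simple. They form a nonempty open set. Exchange one root of $X^{-a}s$ with one root of $\pi$, and renormalize. This gives a different positive pair with the same product and the same support.

Suppose now that $S$ is not an interval and $z\le d$. Choose $j\notin S$ with $\min S<j<b$, and set

$$
S'=(S\setminus\{\min S\})\cup\{j\}.
$$

Then $\max S'=b$. Consider the map $(s',\pi',t)\mapsto\pi's'-t$ on $\mathcal U_{S'}\times T$. By (A2) for $S'$, the range of its differential at $(X^b,1,0)$ is $V_J+T$, with $|J|=N-z\ge N-d$. By (2), this range is $\mathbb R^N$.

The image of the map therefore contains a neighborhood of $X^b$. Every positive pair of $\mathcal U_S$ close enough to $u_*$ thus has a competitor in $\mathcal U_{S'}$. This competitor differs from it at the index $\min S$. ∎

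## S-III. Proof of Theorem 3

Take a positive, identifiable pair $\bar u=(\bar s,\bar\pi)$ satisfying Lemma 2(i). By Theorem 1, this excludes only a null set. For $u=(s,\pi)\in C_1\times C_2$, define

$$
\rho(u)=\|H(\pi s-\bar\pi\bar s)\|,\qquad\Psi_0(s)=\log\frac{\|s\|_p}{\|s\|_q},\qquad\delta(u)=\Psi_0(s)-\Psi_0(\bar s).
$$

The last two require $s\ne0$. Since $H(\bar\pi\bar s)\ne0$, the signal $s$ is bounded away from zero when $\rho(u)$ is small.

*Step 1: a local inequality.* Let $h$ be the part of $s$ outside $S$. The differential of $HF_S$ is injective at $\bar u$. Hence, on a relatively open neighborhood $\mathcal N$ of $\bar u$,

$$
\|u-\bar u\|\le c_1\big(\rho(u)+\|h\|_1\big). \tag{A5}
$$

Shrink $\mathcal N$ so that the entries of $s$ on $S$ stay bounded away from zero, and $h_i\le1$ for all $i$. For $p\le1/2$, write

$$
p\Psi_0(s)=\log\Big(1+\frac{\sum_ih_i^p}{\sum_{i\in S}s_i^p}\Big)+\Big(\log\sum_{i\in S}s_i^p-p\log\|s\|_q\Big).
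$$

The second term is Lipschitz on $\mathcal N$, uniformly in $p$. In the first, the denominator stays between two positive constants, and $\|h\|_1^{1/2}\le\sum_ih_i^p\le M$. Thus, with positive constants independent of $p$,

$$
p\,\delta(u)\ge c_2\|h\|_1^{1/2}-c_3\|u-\bar u\|. \tag{A6}
$$

Shrink $\mathcal N$ again, independently of $p$, so that $\|h\|_1^{1/2}\le c_2/(2c_1c_3)$. Then (A6) gives

$$
c_1\|h\|_1\le\frac{c_2}{2c_3}\|h\|_1^{1/2}\le\frac{p}{2c_3}\,\delta(u)+\frac12\|u-\bar u\|.
$$

Inserting this in (A5), we obtain

$$
(\forall u\in\mathcal N)\qquad\|u-\bar u\|\le2c_1\rho(u)+\frac p{c_3}\,\delta(u). \tag{A7}
$$

*Step 2: distant exact decompositions.* The set

$$
\mathcal Z=\{u\in(C_1\times C_2)\setminus\mathcal N:\rho(u)=0\}
$$

is compact. By identifiability, each of its signals has at least $k+1$ nonzero entries. Their $(k+1)$-th largest entry is therefore at least some $m>0$. On $\mathcal Z$,

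$$
p\Psi_0(s)\ge\log(k+1)+p\log\frac m{M^{1/q}s_{\max}},
$$

whereas $p\Psi_0(\bar s)\le\log k$. Hence there is $p_0\in\,]0,1/2]$ such that $\delta>0$ on $\mathcal Z$ for every $p\le p_0$. Fix such a $p$.

*Step 3: global minimizers.* The penalty $\Psi(s)$ equals the penalty with parameters $(\alpha_0,\beta_0,\eta_0)$ evaluated at $s/\tau$. The latter is bounded on $\mathbb R^M$, so $\Psi$ is bounded uniformly in $\tau$. Moreover,

$$
|x|^p-\alpha^p\le(x^2+\alpha^2)^{p/2}-\alpha^p\le|x|^p.
$$

It follows that $|\Psi-\Psi_0|=O(\tau^p)=O(\lambda)$, uniformly on signals of $C_1$ bounded away from zero.

Let $\hat u$ minimize (4), and set $\hat\rho=\rho(\hat u)$. Comparing with $\bar u$ and using $\|H(\bar t+n)\|\le\lambda$ gives

$$
\tfrac12\hat\rho^2-\lambda\hat\rho+\lambda\big(\Psi(\hat s)-\Psi(\bar s)\big)\le0.
$$

Since $\Psi$ is bounded, $\hat\rho=O(\sqrt\lambda)$. For small $\lambda$, the signal $\hat s$ is thus bounded away from zero, and

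$$
\delta(\hat u)\le\hat\rho-\frac{\hat\rho^2}{2\lambda}+c_4\lambda\le\Big(\frac12+c_4\Big)\lambda. \tag{A8}
$$

Any cluster point of such minimizers as $\lambda\to0$ has $\rho=0$ and $\delta\le0$. By Step 2, it is not in $\mathcal Z$. By compactness, there is $\lambda_0>0$ such that $\hat u\in\mathcal N$ whenever $\lambda\le\lambda_0$.

Combining (A7) and (A8) finally yields

$$
\|\hat u-\bar u\|\le\Big(2c_1+\frac p{c_3}\Big)\hat\rho-\frac{p\,\hat\rho^2}{2c_3\lambda}+\frac{p\,c_4}{c_3}\lambda.
$$

The maximum of the right-hand side over $\hat\rho\ge0$ is a constant multiple of $\lambda$. ∎
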